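\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\qed}{\hfill \vrule height7pt width 5pt depth 0pt}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{\sc The Best Possible Error Exponents of a Two Sample Censoring Scheme for Exponential Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several joint censoring schemes are available for comparing two populations with a fixed number $k$ of failures. We determine how well an arbitrary scheme can select the better population when $k$ is large. The lifetimes are exponential, both failure rates are unknown, and the rates differ at least by a specified factor $e^{\delta}$. We obtain explicitly all the pairs of exponents with which the two worst case error probabilities can decrease, and we show that the second order term of the optimal log error probability has the exact order $k^{1/3}$. A simple index rule attains the optimal exponents. Joint progressive type-II schemes with data dependent withdrawals come arbitrarily close to them. When the two errors are weighted equally, the schemes of Rasouli and Balakrishnan and of Mondal and Kundu have exponent at most $\log\cosh(\delta/2)$, and the second attains this value with equal sample sizes. This value is strictly below the optimum for every $\delta>0$. Its ratio to the optimum is $1-O(\delta^4)$ for small $\delta$, always exceeds $3/4$, and tends to $3/4$ as $\delta\to\infty$.
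\end{abstract}

\section{\sc Introduction}

In many life tests the main expense is the units which fail, since the survivors can be used again. Type-II censoring controls this expense by fixing the number $k$ of failures. Progressive censoring also lets the experimenter withdraw survivors along the way; see Balakrishnan and Cramer \cite{BC}. When two populations are tested together, the withdrawals determine how the exposure is divided between them, and therefore how much the $k$ failures reveal about which one is better.

Balakrishnan and Rasouli \cite{BR} studied type-II censoring of the pooled sample. In the joint progressive censoring (JPC) scheme of Rasouli and Balakrishnan \cite{RB}, a prefixed number $R_j$ of the pooled survivors is withdrawn at random at the $j$-th failure. Mondal and Kundu \cite{MK} proposed a new joint progressive censoring (NJPC) scheme, which withdraws $R_j$ units from the population that produced the failure and $R_j+1$ from the other. They derived the distributions of the estimators for exponential lifetimes and compared the two schemes by simulation. The Weibull case is treated in \cite{MK2}. Such comparisons raise the question of how good the best of all schemes is. We study it for the basic purpose of a two sample test, selecting the better population, in the indifference zone formulation of Bechhofer \cite{Be}; see also Sobel \cite{So}.

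The closest results come from the literature on selection with a fixed sampling budget. Glynn and Juneja \cite{GJ} found the error exponent of a fixed allocation. Kaufmann, Capp\'e and Garivier \cite{KCG} bounded the exponent of any consistent rule for two populations. For two normal populations with known variances a fixed allocation attains their bound. For two Bernoulli populations Degenne \cite{De} showed that no rule attains it everywhere, and Wang, Ariu and Proutiere \cite{WAP} showed that no rule dominates equal allocation. Adaptive allocation does not improve the error exponents for two simple hypotheses (Hayashi \cite{Ha}), although it can for composite ones (Bergh, Datta and Salzmann \cite{BDS}). For Bernoulli and normal populations, Komiyama, Tsuchiya and Honda \cite{KTH} expressed the minimax exponent as the limit of the values of games with more and more stages. They left open the construction of a tractable optimal rule. We know of no earlier selection problem with two populations and an unknown common level in which adaptation improves the minimax exponent and that exponent has been found.

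Here we solve the problem for two exponential populations whose unknown rates differ at least by a specified factor $e^\delta$. Only failures are counted as cost, and $k\to\infty$. We find the whole region of attainable pairs of error exponents, and an index rule which attains its curved boundary. The optimal rule is adaptive, and the least favourable data do not look like a sample from any pair of exponential distributions: their spacings increase along two explicit curves. The same curves define the index. For equally weighted errors and large $\delta$, the existing schemes have exponent at most about $\delta/2$ and the bound of \cite{KCG} is about $\delta$, whereas the optimum is about $2\delta/3$. For small $\delta$ the possible gain is very small, so the result also gives the NJPC scheme with equal sample sizes a guarantee against every competitor.

Section 2 describes the model. Section 3 gives the optimal exponents and the index rule. Section 4 shows how to approach the optimum by withdrawals alone. Section 5 treats the existing schemes, and Section 6 lists some open problems. The longer proofs are collected in the Appendix.

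\section{\sc Model Description and Assumptions}

All lifetimes are independent, and those of population $i$ (Pop-$i$) are exponential with unknown rate $\lambda_i$, $i=1,2$. For a given $\delta>0$ we have to decide between
$$
H_+:\ \lambda_1\ge e^{\delta}\lambda_2\qquad\hbox{and}\qquad H_-:\ \lambda_1\le e^{-\delta}\lambda_2 .
$$
A {\it procedure with $k$ failures} is a life test which stops not later than the $k$-th failure and then accepts one hypothesis. Finitely many units run at any time. Units may be added or withdrawn at any moment. These actions and the final decision may depend on everything observed so far and on independent randomization. The error probabilities are
$$
\alpha_+=\sup_{\lambda\in H_+}P_\lambda(\hbox{accept }H_-),\qquad
\alpha_-=\sup_{\lambda\in H_-}P_\lambda(\hbox{accept }H_+).
$$
We write $D_i$ for the number of failures observed from Pop-$i$.

By lack of memory, such a test can be generated from independent {\it spacings} $X_{ij}$, $j\ge1$, where $X_{ij}$ is exponential with rate $\lambda_i$. Pop-$i$ has its $j$-th failure when its total time on test reaches $S_{ij}=X_{i1}+\cdots+X_{ij}$, and the failed unit is chosen at random among its running units.

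A {\it sampling rule of size $k$} reads $k$ spacings one after another and then decides. At each step it chooses a population, possibly with randomization, and reads the first unread spacing of that population. Every sampling rule of size $k$ is a procedure with $k$ failures, since units can be tested one at a time. Conversely, every procedure with $k$ failures can be reproduced by a sampling rule of size $k+1$. One reads $X_{11}$ and $X_{21}$, and after each of the first $k-1$ failures one reads the next spacing of the population concerned. If the test stops early, the remaining readings are made and ignored.

\section{\sc Optimal Error Exponents and the Index Rule}

\subsection{\sc The Least Favourable Spacings}

Put
$$
b(u)=\frac{u}{1-e^{-u}},\qquad \ell(u)=\log\frac{\sinh(u/2)}{u/2},\qquad K(v)=v-1-\log v,
$$
with $b(0)=1$ and $\ell(0)=0$. Note that $K(\lambda\mu)$ is the Kullback--Leibler divergence of the exponential law with mean $\mu$ from the one with rate $\lambda$. For $-\delta\le s\le\delta$ define
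\begin{align*}
x(s)&=\frac12+\frac{\ell(s+\delta)-\ell(s-\delta)}{2\delta}, &
I(s)&=\int_0^s u\,x'(u)\,du,\\
T(s)&=e^{I(s)}\,\frac{\sinh(\delta x(s))}{\sinh\delta}, &
M(s)&=e^{I(s)-\delta(1-x(s))}\,b(s+\delta),
\end{align*}
and $p(s)=x(s)-T(s)/M(s)$.

\noindent{\sc Lemma 1:} (i) $0<x<1$, $x(-s)=1-x(s)$, $x'>0$, $M'>0$ and $T'=Mx'$.

\noindent(ii) The function $p$ is strictly increasing. The sum $p(s)+p(-s)$ is positive for $|s|<\delta$ and zero for $|s|=\delta$.

\noindent{\sc Proof:} Given in the Appendix. \qed

Thus $p$ maps $[-\delta,\delta]$ onto $[-\eta^*,\eta^*]$, where $\eta^*=p(\delta)>0$. Fix $\eta$ with $|\eta|<\eta^*$. This parameter sets the balance between the two errors, and $\eta=0$ treats them alike. Let
$$
s_1=p^{-1}(\eta),\qquad s_2=p^{-1}(-\eta),\qquad a_i=T(s_i)/M(s_i)>0 .
$$
Since $p(-s_1)>-p(s_1)=p(s_2)$, we have $-\delta<s_1<-s_2<\delta$. Also $x(s_1)=a_1+\eta$ and $x(-s_2)=1-a_2+\eta$, so that $a_1<1-a_2$. For $0\le a\le1$ define
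$$
\sigma(a)=\begin{cases}s_1,& a\le a_1,\\ x^{-1}(a+\eta),& a_1\le a\le 1-a_2,\\ -s_2,& a\ge 1-a_2,\end{cases}
\qquad
\begin{array}{l}\mu_1(a)=M(\sigma(a)),\\[4pt] \mu_2(1-a)=M(-\sigma(a)).\end{array}
$$
Each $\mu_i$ is positive, nondecreasing and Lipschitz. It is constant on $[0,a_i]$, and its derivative is bounded away from zero on $(a_i,1-a_{3-i})$. The optimal exponents will be $E_\pm=E(\eta)\pm\delta\eta$, where
\begin{equation}\label{E}
E(\eta)=I(s_1)-a_1\log M(s_1)-a_2\log M(s_2)-\int_{s_2}^{-s_1}x'(s)\log M(s)\,ds .
\end{equation}
Finally, put
$$
\Lambda^\pm(s)=e^{-I(s)}\big(e^{\pm\delta(1-x(s))},\ e^{\mp\delta x(s)}\big).
$$
This pair of rates lies on the boundary of $H_\pm$.

\noindent{\sc Lemma 2:} Let $0\le a\le1$, $s=\sigma(a)$ and $\lambda^\pm=\Lambda^\pm(s)$. For both signs,
\begin{gather}
\lambda_1^\pm\mu_1(a)=b(s\pm\delta),\qquad \lambda_2^\pm\mu_2(1-a)=b(-(s\pm\delta)),\label{end}\\
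\int_0^aK(\lambda_1^\pm\mu_1(u))\,du+\int_0^{1-a}K(\lambda_2^\pm\mu_2(u))\,du=E_\pm .\label{cost}
\end{gather}
If $a_1\le a\le1-a_2$, then also
\begin{gather}
\lambda_1^\pm\int_0^a\mu_1(u)\,du+\lambda_2^\pm\int_0^{1-a}\mu_2(u)\,du=1,\label{mean}\\
E(\eta)=I(s)-\int_0^a\log\mu_1(u)\,du-\int_0^{1-a}\log\mu_2(u)\,du .\label{Ea}
\end{gather}

\noindent{\sc Proof:} Given in the Appendix. \qed

Identity \eqref{cost} shows that $E_\pm>0$, and it explains the construction. Suppose that the spacings of Pop-$i$ follow the trend $\mu_i(j/k)$. Such data have probability roughly $e^{-kE_+}$ at some point of $H_+$ and roughly $e^{-kE_-}$ at some point of $H_-$, {\it whatever fraction $a$ of the failures is taken from Pop-1}. No allocation can therefore resolve them any better.

\subsection{\sc The Index Rule and Its Optimality}

Let $k_i=\lfloor a_ik\rfloor$, and define
$$
\mu_{ij}=\mu_i(j/k),\qquad \phi_{ij}=\mu_{i1}+\cdots+\mu_{ij},\qquad U_{ij}=S_{ij}/\phi_{ij}.
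$$
After $j$ failures from Pop-$i$, we call $U_{ij}$ its {\it index}.

\noindent{\sc Algorithm (Index Rule of Size $k$):}
\begin{itemize}
\item Step 1: Observe $k_1$ failures from Pop-1 and $k_2$ from Pop-2.
\item Step 2: Until $k$ failures have been observed, obtain the next failure from the population whose index is smaller.
\item Step 3: Declare that the population with the smaller final index has the larger failure rate.
\end{itemize}
Ties have probability zero. The following is our main result.

\noindent{\sc Theorem 1:} Let $\delta>0$ and $|\eta|<\eta^*$. There are positive constants $c$, $C$ and $k_0$, depending only on $\delta$ and $\eta$, such that the following hold for $k\ge k_0$.

\noindent(i) The index rule satisfies both of the inequalities
$$
\alpha_+\le\exp(-kE_+-ck^{1/3}),\qquad \alpha_-\le\exp(-kE_--ck^{1/3}).
$$
(ii) Every procedure with $k$ failures satisfies at least one of the inequalities
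$$
\alpha_+\ge\exp(-kE_+-Ck^{1/3}),\qquad \alpha_-\ge\exp(-kE_--Ck^{1/3}).
$$

\noindent{\sc Proof:} Given in the Appendix. \qed

Call a pair $(e_+,e_-)$ of positive numbers {\it attainable} if some sequence of procedures with $k$ failures has $\liminf_k\,(-k^{-1}\log\alpha_\pm)\ge e_\pm$ for both signs.

\noindent{\sc Corollary 1:} The pair $(e_+,e_-)$ is attainable if and only if
$$
|e_+-e_-|<2\delta\eta^*\qquad\hbox{and}\qquad \frac{e_++e_-}{2}\le E\Big(\frac{e_+-e_-}{2\delta}\Big).
$$
The infimum of $\max(\alpha_+,\alpha_-)$ over all procedures with $k$ failures is $\exp\{-kE(0)-\Theta(k^{1/3})\}$.

\noindent{\sc Proof:} Theorem 1 gives everything except the case $|e_+-e_-|\ge2\delta\eta^*$. By symmetry, suppose that $e_+-e_-\ge2\delta\eta^*$. As $\eta\uparrow\eta^*$, we have $\sigma(a)\to\delta$ uniformly in $a$, so \eqref{end} and \eqref{cost} give $E_-\to K(b(0))=0$. For some $\eta$, therefore, $E_-<e_-$ and $E_+=E_-+2\delta\eta<e_+$. By Theorem 1(ii) the pair is not attainable. \qed

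\noindent{\sc Remark:} Rescaling the spacings of Pop-1 shows that Theorem 1 and Corollary 1 also cover the test of $\lambda_1/\lambda_2\le\rho_-$ against $\lambda_1/\lambda_2\ge\rho_+$ for any $0<\rho_-<\rho_+$, with $2\delta=\log(\rho_+/\rho_-)$.

\section{\sc Construction of a Joint Progressive Scheme}

The index rule tests one population at a time. In a {\it joint progressive type-II scheme}, by contrast, all units start at time zero, units are withdrawn only at failure times, and the test ends at the $k$-th failure. This restriction costs arbitrarily little in the exponents, provided that the numbers withdrawn from the two populations may depend on the data.

\noindent{\sc Theorem 2:} Let $\delta>0$, $|\eta|<\eta^*$ and $\epsilon>0$. There is a constant $A$ such that, for all large $k$, some joint progressive type-II scheme with data dependent withdrawals and at most $Ak$ units has $\alpha_\pm\le\exp\{-k(E_\pm-\epsilon)\}$ for both signs.

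\noindent{\sc Proof:} Given in the Appendix. \qed

The scheme depends on two large integers $q$ and $N$. Put $h=\lfloor k/(q+2)\rfloor$ and $u_r=(2N+1)^{q+1-r}k$ for $1\le r\le q+1$. The test has $q$ rounds, each of which supplies one reading to the index rule of size $q$.

\noindent{\sc Algorithm:}
\begin{itemize}
\item Step 1: In round $r$, call the population requested by the index rule {\it active}. Start the round with $u_r$ units of it and $u_{r+1}+k$ units of the other population. For $r>1$ this is arranged by withdrawals.
\item Step 2: End the round at the $h$-th failure of the active population in that round. Its total time on test in the round is the reading.
\item Step 3: Call a failure of the inactive population {\it stray}. If one population accumulates $h$ stray failures, abandon the rounds and declare that it has the larger rate. Otherwise use the decision of the index rule.
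\item Step 4: Let the test run on to its $k$-th failure.
\end{itemize}

\section{\sc Comparison with the Existing Schemes}

In this section the two errors are weighted equally. Let
$$
B=\log\cosh(\delta/2).
$$

\noindent{\sc Theorem 3:} Consider a sequence of procedures which stop at the $k$-th failure. Suppose that $\Var_\lambda(D_1)=o(k^2)$, uniformly for $\lambda$ in compact subsets of $(0,\infty)^2$. Then, whatever decision rule is used,
$$
\max(\alpha_+,\alpha_-)\ge\exp\{-kB-o(k)\}.
$$
The variance condition holds for separate type-II censoring of the two samples, for the JPC scheme and for the NJPC scheme, with any feasible sample sizes and prefixed $R_j$. The NJPC scheme with equal sample sizes has $\alpha_\pm\le e^{-kB}$ if $H_+$ is accepted when $D_1\ge D_2$.

\noindent{\sc Proof:} Given in the Appendix. \qed

\noindent{\sc Theorem 4:} For every $\delta>0$,
$$
B<E(0)<\frac43\,B .
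$$
Moreover, $E(0)\sim2\delta/3$ as $\delta\to\infty$, and $E(0)-B\sim\delta^6/31104$ as $\delta\to0$.

\noindent{\sc Proof:} Given in the Appendix. \qed

As the required error probability tends to zero, the NJPC scheme with equal sample sizes therefore needs $E(0)/B$ times as many failures as the best procedure. This factor exceeds one for every $\delta$. It is $1+O(\delta^4)$ for small $\delta$, and its supremum is exactly $4/3$. Theorem 3 also shows what an improvement requires: at some parameter values, the fraction of failures taken from Pop-1 must remain random as $k$ grows.

\section{\sc Conclusion}

For two exponential populations and a specified indifference zone, we have found the best error exponents that a life test with $k$ failures can have, together with a rule attaining them. The NJPC scheme with equal sample sizes has the best exponent among the existing schemes considered here. It is never optimal among all schemes, although it is very close to optimal when $\delta$ is small.

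The index rule depends on $\delta$, and its optimality concerns the worst case. We do not claim that it improves on the NJPC scheme at every ratio of the rates. The constant $A$ in Theorem 2 is very large, and it would be useful to know the best exponent when the number of units or the duration of the test is also limited. The constant in the $k^{1/3}$ term, the case of three or more populations, and Weibull lifetimes with unknown shape also remain open.

\section*{\sc Appendix}

The letters $c$ and $C$ denote positive constants which do not depend on $k$ and may change from line to line.

\noindent{\sc Proof of Lemma 1:} The function $\ell$ is even, $\ell''(u)=u^{-2}-\{2\sinh(u/2)\}^{-2}>0$ with $\ell''(0)=1/12$, and $|\ell'|<1/2$. This gives the assertions about $x$ and shows that $I$ is even. Since
$$
\log b(u)=u/2-\ell(u)\qquad\hbox{and}\qquad b(u)=u/2+(u/2)\coth(u/2),
$$
the function $b$ has positive derivative and is strictly convex. Also
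\begin{equation}\label{b}
b(u)-b(-u)=u,\qquad b(u)=e^ub(-u),\qquad K(b(u))=K(b(-u)),
\end{equation}
where the third identity follows from the first two.

The definition of $x$ gives $b(s+\delta)/b(s-\delta)=e^{2\delta(1-x(s))}$. Together with the definition of $M$ and the relation $\Lambda_2^\pm(s)=\Lambda_1^\mp(-s)$, this yields
\begin{equation}\label{LM}
\Lambda_1^\pm(s)M(s)=b(s\pm\delta),\qquad \Lambda_2^\pm(s)M(-s)=b(-(s\pm\delta)).
\end{equation}
The identity $e^{\pm v}\sinh u+e^{\mp u}\sinh v=\sinh(u+v)$ yields
\begin{equation}\label{LT}
\Lambda_1^\pm(s)T(s)+\Lambda_2^\pm(s)T(-s)=1 .
\end{equation}
We have $(\Lambda^\pm)'=-(s\pm\delta)x'\Lambda^\pm$. Differentiating \eqref{LT}, we get
$$
\Lambda_1^\pm(s)T'(s)-\Lambda_2^\pm(s)T'(-s)=(s\pm\delta)x'(s).
$$
By \eqref{b} and \eqref{LM}, the same two equations hold with $M(s)x'(s)$ and $M(-s)x'(s)$ in place of $T'(s)$ and $T'(-s)$. The vectors $\Lambda^+(s)$ and $\Lambda^-(s)$ are linearly independent, so $T'=Mx'$. Further,
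\begin{equation}\label{logM}
(\log M)'(s)=(s+\delta)x'(s)+b'(s+\delta)/b(s+\delta)>0 .
\end{equation}
This proves (i), and it gives $p'=TM'/M^2>0$.

For fixed $s$, the function
$$
F(u)=\frac{T(s)}{M(s)}\,b(u)+\frac{T(-s)}{M(-s)}\,b(-u)
$$
is strictly convex. By \eqref{LM} and \eqref{LT}, $F(s-\delta)=F(s+\delta)=1$. Since $p(s)+p(-s)=1-F(0)$, part (ii) follows. \qed

\noindent{\sc Proof of Lemma 2:} Equation \eqref{end} is \eqref{LM}. Let $a_1\le a\le1-a_2$. From $T'=Mx'$ and $a_iM(s_i)=T(s_i)$ we obtain
\begin{equation}\label{int}
\int_0^a\mu_1(u)\,du=T(s),\qquad \int_0^{1-a}\mu_2(u)\,du=T(-s).
\end{equation}
Hence \eqref{mean} is \eqref{LT}.

The derivative of the right side of \eqref{Ea} with respect to $a$ is $s-\log\{M(s)/M(-s)\}$. This is zero, because \eqref{b} and \eqref{LM} give $e^\delta M(s)/M(-s)=e^{s+\delta}$. At $a=a_1$ the right side equals \eqref{E}. This proves \eqref{Ea}.

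By \eqref{mean}, the left side of \eqref{cost} is
$$
-a\log\lambda_1^\pm-(1-a)\log\lambda_2^\pm-\int_0^a\log\mu_1(u)\,du-\int_0^{1-a}\log\mu_2(u)\,du .
$$
The first two terms add up to $I(s)\pm\delta(x(s)-a)=I(s)\pm\delta\eta$. So \eqref{cost} holds on $[a_1,1-a_2]$. On each of the two remaining intervals $\lambda^\pm$ is constant. There the left side of \eqref{cost} has derivative $K(\lambda_1^\pm\mu_1(a))-K(\lambda_2^\pm\mu_2(1-a))$, which vanishes by \eqref{end} and \eqref{b}. \qed

\noindent{\sc Proof of Theorem 1(i):} Exchanging the populations replaces $\eta$ by $-\eta$ and interchanges $E_+$ and $E_-$. It is therefore enough to bound $\alpha_-$.

{\it The error event.} In Step 2 the population with the larger index is never sampled, so the larger of the two indices never decreases. Suppose that the rule accepts $H_+$ with $D_1=d$. Put $d_1=d$ and $d_2=k-d$, so that $d_i\ge k_i$. Then the event
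$$
A_d=\{U_{ij}\le L\ \hbox{ for }k_i\le j\le d_i,\ i=1,2\},\qquad\hbox{where } L=U_{2,d_2},
$$
has occurred. Let $a=d/k$, which is within $1/k$ of $[a_1,1-a_2]$. Put $\kappa=\theta\Lambda^-(\sigma(a))$, with $\theta>0$ chosen so that
\begin{equation}\label{kappa}
\kappa_1\phi_{1,d_1}+\kappa_2\phi_{2,d_2}=k .
\end{equation}
By \eqref{mean} and the Lipschitz property of the $\mu_i$, we have $\theta=1+O(1/k)$. This and the estimates below are uniform in $d$.

The event $A_d$ is unchanged when all spacings are multiplied by a constant, and it is preserved when the spacings of Pop-1 are decreased. Hence $P_\lambda(A_d)\le P_\kappa(A_d)$ for all $\lambda\in H_-$.

{\it Change of measure.} Under $Q$, let the $X_{ij}$ be independent exponential variables with means $\mu_{ij}$. Put $w_{ij}=\kappa_i-1/\mu_{ij}$ and $Z=\sum w_{ij}X_{ij}$. Unmarked sums and products run over $i=1,2$ and $1\le j\le d_i$. Then
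\begin{equation}\label{com}
P_\kappa(A_d)=\Big(\prod\kappa_i\mu_{ij}\Big)\,\Ex_Q(e^{-Z};A_d).
\end{equation}
Equation \eqref{kappa} says that $\sum w_{ij}\mu_{ij}=\sum(\kappa_i\mu_{ij}-1)=0$. Comparing a Riemann sum with \eqref{cost}, we get
\begin{equation}\label{prod}
\prod\kappa_i\mu_{ij}=\exp\Big\{-\sum K(\kappa_i\mu_{ij})\Big\}\le e^{-kE_-+C}.
\end{equation}

Let $G_{ij}=L\phi_{ij}-S_{ij}$. Since $Z=\sum w_{ij}(X_{ij}-L\mu_{ij})$, summation by parts gives
$$
Z=\sum_{i=1}^2\Big\{-w_{i,d_i}G_{i,d_i}+\sum_{j=1}^{d_i-1}(w_{i,j+1}-w_{ij})G_{ij}\Big\}.
$$
The differences $w_{i,j+1}-w_{ij}$ are nonnegative, and they vanish for $j<k_i$. On $A_d$ we have $G_{ij}\ge0$ for $k_i\le j\le d_i$, and $G_{2,d_2}=0$. Moreover, by \eqref{end},
$$
\kappa_1\mu_{1,d_1}=\theta\,b(\sigma(a)-\delta)\le\theta\,b(-s_2-\delta)<1
$$
for large $k$, because $-s_2<\delta$. Thus $w_{1,d_1}<0$, and on $A_d$
\begin{equation}\label{Z}
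Z\ \ge\ \sum_{i=1}^2\sum_{j=k_i}^{d_i-1}(w_{i,j+1}-w_{ij})\,|G_{ij}|\ \ge\ 0 .
\end{equation}
Summing over $d$ already gives $\alpha_-\le(k+1)e^{-kE_-+C}$.

{\it The term of order $k^{1/3}$.} It remains to show that $\Ex_Q(e^{-Z};A_d)\le e^{-ck^{1/3}}$. Let $\gamma=(1-a_1-a_2)/4$. One of the populations has $d_i\ge(a_i+2\gamma)k$. Fix this $i$, and let $J$ be the set of integers in $(a_ik,(a_i+\gamma)k]$. For large $k$ and $j\in J$, we have $k_i\le j<d_i$ and $w_{i,j+1}-w_{ij}\ge c_1/k$, with a constant $c_1>0$.

Since $d_2\ge k_2$, Chernoff's inequality gives $Q(L>2)\le e^{-ck}$. If $L\le2$, then $L$ is within $1/k$ of some $y\in\{0,1/k,\ldots,2\}$, and replacing $L$ by $y$ changes each $G_{ij}$ by at most $C$. So \eqref{Z} gives
\begin{equation}\label{grid}
\Ex_Q(e^{-Z};A_d)\le e^{-ck}+C\sum_y\Ex_Q\exp\Big\{-\frac{c_1}{k}\sum_{j\in J}|y\phi_{ij}-S_{ij}|\Big\}.
\end{equation}
Fix $y$ and let $r=\lceil k^{2/3}\rceil$. The set $J$ contains at least $ck^{1/3}$ disjoint blocks of $2r$ consecutive integers. Condition on the spacings preceding a block. For $j$ in its second half, $S_{ij}$ is then a constant plus a sum of at least $r$ independent exponential variables, whose means lie between two positive constants. By the Berry--Esseen theorem there is a constant $c_2>0$ such that, for large $k$, the conditional probability of $|y\phi_{ij}-S_{ij}|\le c_2\sqrt r$ is at most $1/4$.

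By Markov's inequality, with conditional probability at least $1/2$, at least $r/2$ of these terms exceed $c_2\sqrt r$. The block then contributes at least $c_2k/2$ to the sum over $J$. Conditioning successively, each block contributes a factor at most $(1+e^{-c_1c_2/2})/2<1$. Every expectation on the right of \eqref{grid} is therefore at most $e^{-ck^{1/3}}$. The sums over $y$ and $d$ add only polynomial factors, and (i) follows from \eqref{com} and \eqref{prod}. \qed

\noindent{\sc Proof of Theorem 1(ii):} By Section 2 it is enough to consider a sampling rule of size $k'=k+1$. In this proof let $\mu_{ij}=\mu_i(j/k')$. Under $Q$, let $X_{ij}=\mu_{ij}\xi_{ij}$ for $j\le k'$, where the $\xi_{ij}$ are independent standard exponential variables.

We use the small deviation theorem of Mogul'skii \cite{Mo}. For a random walk $W_j$ with independent identically distributed steps of mean zero and variance one, it gives
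$$
\log P\Big(\max_{j\le t}|W_j|\le t^{1/3}\Big)\sim-\pi^2t^{1/3}/8\qquad(t\to\infty).
$$
Hence, with $Q$-probability at least $e^{-Ck^{1/3}}$,
\begin{equation}\label{tube}
\Big|\sum_{l=1}^j(\xi_{il}-1)\Big|\le (k')^{1/3}
\end{equation}
for both $i$ and all $j\le k'$.

There are $2(k'+1)$ possible combinations of a final allocation $(d_1,d_2)$ and a decision. For each, consider the event that it occurs and that \eqref{tube} holds for $j\le d_i$, $i=1,2$. One of these events, say $F$, has $Q(F)\ge e^{-Ck^{1/3}}$, after increasing $C$. The event $F$ depends only on the randomization and on the $X_{ij}$ with $j\le d_i$.

Suppose that its decision is to accept $H_+$, and take $\lambda=\Lambda^-(\sigma(d_1/k'))\in H_-$. For the spacings just mentioned,
$$
\log\frac{dQ}{dP_\lambda}=\sum K(\lambda_i\mu_{ij})+\sum(\lambda_i\mu_{ij}-1)(\xi_{ij}-1).
$$
The first sum is $kE_-+O(1)$ by \eqref{cost}, which holds for every $a\in[0,1]$. The coefficients in the second sum are bounded and monotone in $j$. By \eqref{tube} and summation by parts, that sum is $O(k^{1/3})$ on $F$. Therefore
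$$
\alpha_-\ge P_\lambda(F)\ge Q(F)\exp(-kE_--Ck^{1/3}).
$$
If the decision is to accept $H_-$, the same argument with $\Lambda^+$ bounds $\alpha_+$. The constants do not depend on the rule. \qed

\noindent{\sc Proof of Theorem 2:} The rounds use at most $qh+2h-1<k$ failures. Throughout round $r$, the active population has at least $u_r-k\ge2Nu_{r+1}\ge N(u_{r+1}+k)$ running units. The other has between $u_{r+1}$ and $u_{r+1}+k$. Both therefore end the round with at least $u_{r+1}$ units, which is enough to start the next round or to carry out Step 4. The scheme uses at most $2(2N+1)^qk$ units.

Let $\lambda\in H_-$. Given the past, each failure is a stray failure of Pop-1 with probability at most $\lambda_1/(N\lambda_2)\le1/N$. The probability of a wrong decision through stray failures is thus at most $\binom{k}{h}N^{-h}\le2^kN^{-h}$.

For each population, generate the active and the stray failures from separate independent sequences of spacings. If the rounds are completed, the decision is that of the index rule of size $q$ applied to independent gamma variables with shape $h$ and rates $\lambda_i$. The proof of Theorem 1(i) up to \eqref{Z} applies to these variables for all large $q$, with $Q$ giving them shape $h$ and scales $\mu_{ij}$. The only change is that the product in \eqref{com} is raised to the power $h$. Arguing in the same way under $H_+$, we obtain
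$$
\alpha_\pm\le(q+1)\exp\{-h(qE_\pm-C)\}+2^kN^{-h},
$$
where $C$ depends only on $\delta$ and $\eta$. Choose $q$ so that $(qE_\pm-C)/(q+2)>E_\pm-\epsilon$ for both signs. Then choose $N$ so that $(\log N)/(q+2)>\log2+\max(E_+,E_-)$. The result follows. \qed

\noindent{\sc Proof of Theorem 3:} For $0\le a\le1$ let
\begin{equation}\label{nu}
\nu(a)=\frac{\sinh(\delta a)}{a\sinh\delta}=\exp\{\ell(2\delta a)-\ell(2\delta)\},
\end{equation}
and let $Q_a$ be the model with mean lifetimes $\nu_1=\nu(a)$ and $\nu_2=\nu(1-a)$. The count $D_1$ depends on finitely many spacings, so $a\mapsto\Ex_{Q_a}(D_1)/k$ is continuous. Let $a$, which may depend on $k$, be a fixed point of this map.

The rates $\kappa^\pm=(e^{\pm\delta(1-a)},e^{\mp\delta a})$ belong to $H_\pm$ and satisfy
$$
a\kappa_1^\pm\nu_1+(1-a)\kappa_2^\pm\nu_2=1,\qquad a\log\kappa_1^\pm+(1-a)\log\kappa_2^\pm=0 .
$$
The sampling rule which reproduces the procedure reads $d_i\in\{D_i,D_i+1\}$ spacings of Pop-$i$. Under $Q_a$, Chebyshev's inequality gives $d_1=ak+o_P(k)$, and Kolmogorov's inequality gives $S_{i,d_i}=d_i\nu_i+o_P(k)$. For both signs, the log likelihood ratio of $Q_a$ to $P_{\kappa^\pm}$ for the spacings read is therefore
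$$
\sum_{i=1}^2\big\{-d_i\log(\kappa_i^\pm\nu_i)+(\kappa_i^\pm-1/\nu_i)S_{i,d_i}\big\}=kf(a)+o_P(k),
$$
where $f(a)=\ell(2\delta)-a\,\ell(2\delta a)-(1-a)\,\ell(2\delta(1-a))$. The function $a\,\ell(2\delta a)$ is convex on $[0,1]$. Hence $f(a)\le f(1/2)=\ell(2\delta)-\ell(\delta)=B$. One decision has $Q_a$-probability at least $1/2$. Under the $\kappa^\pm$ for which it is wrong, it has probability at least $e^{-kB-o(k)}$.

We now check the variance condition. Under separate type-II censoring $D_1$ is constant. Under the NJPC scheme the numbers at risk before each failure are not random, so $D_1$ is a sum of $k$ independent Bernoulli variables, as shown in \cite{MK}. With equal sample sizes their success probability is $\lambda_1/(\lambda_1+\lambda_2)$, and Chernoff's inequality gives $\alpha_\pm\le\{\cosh(\delta/2)\}^{-k}$.

For the JPC scheme, regard the units as leaving one at a time. Let $Y$ be the number of Pop-1 units when $t$ units remain. Whether the next departure is a withdrawal or a failure is fixed in advance. It belongs to Pop-1 with probability $Y/t$ in the first case and $\pi(Y/t)$ in the second, where $\pi(v)=\lambda_1v/\{\lambda_1v+\lambda_2(1-v)\}$. The map $y\mapsto y-\pi(y/t)$ is 1-Lipschitz on $\{0,\ldots,t\}$. So the next value $Y'$ satisfies
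$$
\Var(Y')\le(1-1/t)^2\Var(Y)+\tfrac14\qquad\hbox{or}\qquad\Var(Y')\le\Var(Y)+\tfrac14,
$$
respectively. By induction, $\Var(Y)\le t+2j$ when $j$ failures have occurred and $t\ge1$ units remain.

Let $\pi_j$ be the conditional probability that the $j$-th failure belongs to Pop-1. Just before this failure, $t\ge k-j+1$. The function $\pi$ is Lipschitz, uniformly for $\lambda$ in a compact set. Hence $\pi_j$ has standard deviation at most $C\sqrt{t+2k}/t\le C\sqrt{3k}/(k-j+1)$. The martingale sum $D_1-\sum_j\pi_j$ has variance at most $k/4$. By the triangle inequality for standard deviations, $\Var(D_1)=O(k\log^2k)$. \qed

\noindent{\sc Proof of Theorem 4:} For $\eta=0$ write $s_0=s_1=s_2<0$, $a_0=a_1=a_2=x(s_0)<1/2$ and $\mu=\mu_1=\mu_2$. Equations \eqref{Ea} and \eqref{int} at $a=1/2$ give
\begin{equation}\label{jensen}
E(0)=-2\int_0^{1/2}\log\mu(a)\,da,\qquad B=-\log\Big(2\int_0^{1/2}\mu(a)\,da\Big).
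\end{equation}
Since $\mu$ is not constant on $[0,1/2]$, Jensen's inequality gives $E(0)>B$.

{\it The upper bound.} Put $y=\delta/2$, $g=2\ell'(\delta)=\coth y-1/y\in(0,1)$ and $z=1-2a$. The function $\ell'$ is concave on $[0,\infty)$, which amounts to the classical inequality $(\sinh v/v)^3\ge\cosh v$. Therefore
$$
x'(s)=\frac{\ell'(\delta+s)+\ell'(\delta-s)}{2\delta}\le\frac{g}{2\delta}.
$$
For $a_0\le a\le1/2$ it follows that $|\sigma(a)|\ge\delta z/g$, and so $I(\sigma(a))=\int_a^{1/2}|\sigma(u)|\,du\ge\delta z^2/(4g)$. As $\mu$ is nondecreasing, \eqref{int} gives $\mu(a)\ge T(\sigma(a))/a=e^{I(\sigma(a))}\nu(a)$. By \eqref{nu} and the convexity of $\ell$,
$$
-\log\nu(a)-B=\ell(\delta)-\ell(\delta-\delta z)\le\delta gz/2 .
$$
Let $\psi(z)=\delta\{gz/2-z^2/(4g)\}$, which is largest at $z=g^2$. We have shown that
$$
-\log\mu(a)-B\le\psi(\min(z,g^2)).
$$
This also holds for $a<a_0$, where the left side is constant and the right side is nondecreasing in $z$. Integrating over $0\le z\le1$, we get
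$$
E(0)-B\le\frac{\delta g^3(3-g^2)}{12}\le\frac{\delta g}{6}=\frac{y\coth y-1}{3}<\frac{\log\cosh y}{3}=\frac B3 .
$$
For the strict inequality, both sides tend to zero with $y$, and the comparison of their derivatives reduces to $\tanh y<y$.

{\it Large $\delta$.} Since $M/T=(\log T)'/x'$, the definition of $a_0$ reads
\begin{equation}\label{a0}
1/a_0=s_0+\delta\coth(\delta a_0).
\end{equation}
We have $\ell(u)=|u|/2+O(\log\delta)$ uniformly for $|u|\le2\delta$. Hence $\sigma(a)=\delta(2a-1)+O(\log\delta)$ on $[a_0,1/2]$. Now \eqref{a0} gives $1/a_0\ge2\delta a_0-O(\log\delta)$, so $a_0\to0$. On the same interval $I(\sigma(a))=\delta(a-1/2)^2+O(\log\delta)$ and $\log b(\sigma(a)+\delta)=O(\log\delta)$. Therefore $\log\mu(a)=\delta(a^2-3/4)+O(\log\delta)$ there, and \eqref{jensen} yields
$$
\frac{E(0)}{\delta}\to2\int_0^{1/2}\Big(\frac34-a^2\Big)da=\frac23 .
$$

{\it Small $\delta$.} Here $x'\to1/12$ uniformly, so $a_0\to1/2$. By \eqref{a0}, $s_0\sim-\delta^2/6$, and thus $t=1/2-a_0\sim\delta^2/72$. By \eqref{logM}, the derivative of $\log\mu$ tends to $6$ uniformly on $(a_0,1/2)$. Let $V=\log\mu(a)-\log\mu(a_0)$, with $a$ uniformly distributed on $[0,1/2]$. Then $\sup|V|\to0$, $\Ex V=O(t^2)$ and $\Ex V^2\sim24t^3$. By \eqref{jensen},
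$$
E(0)-B=\log\Ex e^V-\Ex V\sim\tfrac12\Var(V)\sim12t^3\sim\frac{\delta^6}{31104}.
$$
\qed

\end{document}
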